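# The Number of Measurements Needed by $L_1$ Norm Minimization for Chebyshev Systems with Randomly Placed Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rosen, Park, Glick and Zhang observed that, for small random $(m\times n)$ matrices, $L_1$ norm minimization corrects $k$ errors of random position and sign once $m-n$ exceeds a linear function of $k$. We determine what replaces this rule when the matrix is obtained by sampling a Chebyshev system, with the system, the sample times and the row weights all chosen optimally. Let $M$ be the least $m$ for which the correct solution is the unique minimizer with probability at least a fixed $P_0\in(0,1)$. As $n\to\infty$, $M-n$ has order $k^2$ for $k=O(\sqrt n)$. For each fixed integer $r\ge2$, $M\sim rn$ throughout the range $n^{1-1/r}\ll k\ll n^{1-1/(r+1)}$, so that $M/n$ rises in integer steps. If $\log k\sim\log n$ and $k\ll n\log n$, then $M\sim n\log n/\log((n\log n)/k)$. If $k$ is at least of order $n\log n$, then $M-k$ has order $\sqrt{kn\log n}$. Trigonometric polynomials at equally spaced times attain all four estimates.

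**Keywords:** overdetermined linear systems, outliers, 1-norm, Chebyshev systems, total positivity, lower bounds

## 1. Introduction

Minimizing the $L_1$ norm of the residual is a standard way to protect a linear fit against gross errors. Let $A$ be an $(m\times n)$ matrix of rank $n<m$, and let $b=Ax_c+d$, where the error vector $d$ has $k$ nonzero elements. We say that $d$ is *corrected* if $x_c$ is the unique solution of

$$\min_x\|Ax-b\|_1. \tag{1}$$

Rosen, Park, Glick and Zhang [17] asked how many measurements $m$ this requires, and gave two answers. For errors $\pm1$ they proved that $(m-n)/n\ge 2k/\sigma$ is sufficient, where $\sigma$ is a lower bound on certain singular values. They also found by experiment that $m-n\ge22+2k$ gives the correct solution with probability at least $0.995$. The experiments used random matrices with $n\le40$, and errors of random position and sign.

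The application that motivates [17] is the fitting of a signal by $n$ given functions. If the measurements may be weighted, the matrix is

$$A_{ij}=\omega_i\varphi_j(t_i),\qquad t_1<\dots<t_m,\quad \omega_i>0. \tag{2}$$

In many familiar cases the $\varphi_j$ form a Chebyshev system: they are continuous on an interval, and no nontrivial combination has $n$ zeros. Polynomials, real exponentials, translates of a Gaussian, and trigonometric polynomials on a period are examples.

We call $A$ a *Chebyshev matrix* if it has rank $n$ and its nonzero $(n\times n)$ minors, with rows in increasing order, all have the same sign. We call it *strict* if none of these minors is zero. A Chebyshev system gives a strict matrix in (2), and the nonstrict case includes splines [12].

This paper shows how far the results of [17] can be improved within this class. We keep the error model of the experiments. The $k$ erroneous rows form a uniformly random subset, and their signs are independent and equally likely to be $\pm1$. The magnitudes are irrelevant, and there is no other error in $A$ or $b$. Let $P(A,k)$ be the probability that $d$ is corrected. Fix $P_0\in(0,1)$, for example $0.995$, and define

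$$M(n,k)=\min\{m:\ P(A,k)\ge P_0\text{ for some }(m\times n)\text{ Chebyshev matrix }A\}. \tag{3}$$

Our main result, Theorem 4.1, is summarized in Table 1. We write $a\ll b$ for $a/b\to0$, $a\sim b$ for $a/b\to1$, and $a\asymp b$ when $a/b$ lies between positive constants. Logarithms are natural.

*Table 1.* The least number of measurements as $n\to\infty$.

| | Number of errors | Number of measurements |
|---|---|---|
| (a) | $1\le k=O(\sqrt n)$ | $M-n\asymp k^2$ |
| (b) | $n^{1-1/r}\ll k\ll n^{1-1/(r+1)}$, fixed integer $r\ge2$ | $M\sim rn$ |
| (c) | $\log k\sim\log n$ and $k\ll n\log n$ | $M\sim \dfrac{n\log n}{\log((n\log n)/k)}$ |
| (d) | $k\ge\eta\, n\log n$, fixed $\eta>0$ | $M-k\asymp\sqrt{kn\log n}$ |

For comparison, a Gaussian matrix needs only $m-n=O(k\log(em/k))$ [6, 18]. With $k=n^{0.7}$ errors it needs about $n$ rows, while the best Chebyshev matrix needs about $3n$. With $k=n$ errors it needs $O(n)$ rows, while the best Chebyshev matrix needs about $n\log n/\log\log n$. Thus no choice of Chebyshev system, times and weights gives a rule linear in $n$ and $k$. The loss is caused by the method (1), since $n+2k$ rows of any strict matrix already determine $x_c$.

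The closest earlier work treats particular function systems, mostly with errors in the worst positions. Donoho and Stark [8] showed that $m>2kn$ suffices for equally spaced Fourier data. Nakatsukasa and Townsend [16] obtained a condition of the same order for algebraic polynomials. Benyamini, Kroó and Pinkus [1] studied the continuous problem, which asks for the smallest set carrying half the $L_1$ norm of a function in a given space. For trigonometric polynomials it was solved in large degree by Malykhin and Ryutin [14], and recently in every degree in [21].

Criteria that depend on the spacing of the errors are due to Donoho and Logan [7] and to Candès and Fernandez-Granda [5]. The upper bound in (a) is a direct consequence of [5]. The order $n\log n$ also occurs in the work of Kane, Karmalkar and Price [11] on polynomial regression with noise and a constant rate of random outliers. To our knowledge, lower bounds for random errors that hold for every Chebyshev matrix, and the exact asymptotics (b) and (c), are new.

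The lower bounds are proved in §2. In §3 we obtain matching bounds for trigonometric polynomials. These are combined in §4, where we also show that Table 1 applies to individual smooth Chebyshev systems when the times and weights are free.

## 2. Necessary conditions for Chebyshev matrices

### 2.1. Sign patterns and heavy sets

Let $s$ be the vector of signs of $d$, let $S$ be its support, and let $\bar S$ be the set of the other rows. Write $\mathcal R(A)$ for the range of $A$, and $v_J$ for the restriction of $v$ to $J$. The objective in (1) is convex and piecewise linear. Taking directional derivatives at $x_c$ gives the usual criterion: $d$ is corrected if and only if

$$s^Tv<\|v_{\bar S}\|_1\qquad\text{for all nonzero }v\in\mathcal R(A). \tag{4}$$

In particular, the rows in $\bar S$ must have rank $n$, so that $M(n,k)\ge n+k$.

Removing an error preserves (4). Hence $P(A,k)$ is nonincreasing in $k$. Let $\tilde P$ be the probability of (4) in the *independent model*, in which each row is erroneous with probability $k/m$, independently and with a random sign. The number of errors then has median $k$ [10], and therefore

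$$P(A,k)\le2\tilde P,\qquad 1-P(A,k)\le2(1-\tilde P). \tag{5}$$

Call a set $J$ of rows *heavy* if there is $v\in\mathcal R(A)$ with $\|v\|_1=1$ and $\|v_J\|_1\ge1/2$. Choose signs $e_i=\pm1$, $i\in J$, with $e_iv_i=|v_i|$. If $s_J=e$, then

$$s^Tv\ge\|v_J\|_1-\|v_{S\setminus J}\|_1\ge\|v_{\bar S}\|_1 .$$

The same holds for $s_J=-e$ with $-v$ in place of $v$. Thus every heavy set has two opposite *fatal patterns*, which violate (4) whatever happens in the other rows.

We now show that a Chebyshev matrix has many small heavy sets. As in the continuous problem [1], concentrated vectors come from a sign function orthogonal to the space.

**Lemma 2.1.** *Let $A$ be an $(m\times n)$ Chebyshev matrix.*

*(i) For every positive integer $q$, there are at least $(n+1-m/q)/3$ pairwise disjoint heavy sets, each with at most $q$ rows.*

*(ii) Every set of $2(m-n)$ rows contains a heavy pair.*

**Proof:** We may assume that $A$ is strict. Indeed, all minors of the $(m\times m)$ matrix $\Gamma_\theta=(\theta^{(i-j)^2})$ are positive for $0<\theta<1$ [12]. By the Cauchy–Binet formula $\Gamma_\theta A$ is strict, and $\Gamma_\theta\to I$ as $\theta\to0$. Both conclusions pass to the limit along a subsequence.

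Identify $v\in\mathbf R^m$ with the step function equal to $v_i$ on the cell $(i-1,i]$. We first claim that if $\chi:(0,m]\to\{\pm1\}$ has at most $n-1$ sign changes, then some nonzero $v\in\mathcal R(A)$ satisfies $\chi v=|v|$ almost everywhere.

Cut the cells at the sign changes of $\chi$. If the claim fails, Stiemke's theorem of the alternative gives a positive multiplier for each piece such that $A^Ty=0$, where $y_i$ is the sum over the pieces of cell $i$ of the multiplier times $\chi$. Some cell is uncut, so $y\ne0$. Also $y$ has at most $n-1$ sign changes, zeros being ignored.

Divide the rows into $n$ nonempty consecutive groups on which $y$ does not change sign. On each group, $y$ is a scalar multiple of a nonzero vector of nonnegative weights. The $n$ corresponding weighted sums of rows have nonzero determinant, by multilinearity and strictness. Then $A^Ty=0$ forces $y=0$. This contradiction proves the claim.

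The Hobby–Rice theorem [9] states that for any $n$ integrable functions on an interval there is a function with values $\pm1$ and at most $n$ sign changes that is orthogonal to all of them. Let $h$ be such a function for the columns of $A$. By the claim, $h$ has exactly $n$ sign changes. Let $I_0,\dots,I_n$ be its intervals of constant sign, in order.

Reversing the sign of $h$ on $I_j$ gives a function $\chi$ with at most $n-1$ sign changes. Let $v^j$ be the vector supplied by the claim, with $\|v^j\|_1=1$. Then

$$0=\int_0^m hv^j=1-2\int_{I_j}|v^j|. \tag{6}$$

Suppose that $I_j$ has length at most $q$. Among the cells that meet $I_j$ in positive length, select the $q$ on which $|v^j|$ is largest, or all of them if there are fewer. By (6) they form a heavy set.

At least $n+1-m/q$ of the intervals have length at most $q$. Since $|v^j|\le1$, (6) also shows that every interval has length at least $1/2$. Hence intervals whose indices differ by at least three give disjoint heavy sets. Keeping the best residue class of indices modulo 3 proves (i).

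For (ii), fix a row $l$ and change variables so that it becomes $(0,\dots,0,1)$. Delete this row and the last column, and negate the rows after $l$. Expansion of the minors along row $l$ shows that the new matrix is again strict. Up to signs of coordinates, its range consists of the vectors in $\mathcal R(A)$ that vanish in row $l$.

Put $\nu=m-n$, and delete in this way all rows outside the given set. The result is a strict $(2\nu\times\nu)$ matrix, whose heavy sets are heavy for $A$. By (i) with $q=2$ it has a heavy set with at most two rows. A superset of a heavy set is heavy, so there is a heavy pair. □

The shortest interval in this proof has length at most $m/(n+1)$. A Chebyshev matrix that corrects *every* pattern of $k$ errors must therefore have $m>k(n+1)$. In this class, the product $kn$ in the guarantee of [17] cannot be removed.

### 2.2. Upper bounds on the probability of a correct solution

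We need three bounds. The first is used in ranges (b) and (c), the second in (a), and the third in (d).

**Theorem 2.1.** *For every $(m\times n)$ Chebyshev matrix and every positive integer $q$,*

$$P(A,k)\le2\exp\left\{-\frac23\Big(n+1-\frac mq\Big)\Big(\frac{k}{2m}\Big)^q\right\}. \tag{7}$$

**Proof:** In the independent model, each set in Lemma 2.1(i) receives a fatal pattern with probability at least $2(k/2m)^q$. The sets are disjoint, so these events are independent. Now use (5). □

**Theorem 2.2.** *Let $A$ be an $(m\times n)$ Chebyshev matrix, let $\nu=m-n$, and suppose that $m\ge4\nu$. For all positive integers $g,h$ with $gh\le k$,*

$$P(A,k)\le 2^{-h}+h\exp\{-g(g-1)/(8\nu)\}. \tag{8}$$

**Proof:** Form the graph on the rows whose edges are the heavy pairs. By Lemma 2.1(ii), its independence number is at most $\alpha=2\nu$. By Zykov's theorem [20], such a graph has at most $\binom{\alpha}{g}(m/\alpha)^g$ independent sets of size $g$. There are none if $g>\alpha$. Otherwise, since $m\ge2\alpha$, a random set of $g$ rows is independent with probability at most

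$$\prod_{j=0}^{g-1}\frac{1-j/\alpha}{1-j/m}\le\prod_{j=0}^{g-1}\Big(1-\frac j{2\alpha}\Big)\le\exp\{-g(g-1)/(8\nu)\}.$$

Choose $h$ disjoint groups of $g$ erroneous rows at random. Except with probability at most the second term of (8), each group contains a heavy pair. Given the positions, each of these $h$ pairs has a fatal pattern with probability at least $1/2$, independently. □

When almost all rows are erroneous, a small imbalance of signs on a heavy set is enough to cause failure. To exclude cancellation by the other rows we use Kleitman's theorem [13], in the form given in [4, §4]. It states that if $G_1,\dots,G_N$ have norm at least one in a normed space, then an open ball of radius one contains at most $\binom N{\lfloor N/2\rfloor}$ of the $2^N$ sums $\sum\pm G_j$.

**Theorem 2.3.** *For any sequence of Chebyshev matrices and error counts with $n\to\infty$, $k/m\to1$ and $(m-k)^2\ll mn\log n$, we have $P(A,k)\to0$.*

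**Proof:** We begin with a tail estimate, obtained by the grouping argument of [15]. For independent random signs $\xi_i$, a real vector $z$ with at most $q$ elements, and $0<\theta\le1$,

$$\Pr\Big\{\sum_i\xi_iz_i\ge\theta\|z\|_1\Big\}\ge\exp(-24\theta^2q-3). \tag{9}$$

To see this, put $\ell=\max(1,\lfloor1/(4\theta^2)\rfloor)\ge1/(8\theta^2)$. Split the elements into at most $8\theta^2q+1$ groups of size at most $\ell$, and let $z'$ be one group. If $\ell>1$, then $\|z'\|_2/2\ge\theta\|z'\|_1$. By symmetry and the Paley–Zygmund inequality, the signed sum of the group is at least $\|z'\|_2/2$ with probability at least $3/32>e^{-3}$. If $\ell=1$, it is at least $\theta\|z'\|_1$ with probability at least $1/2$. Multiplying over the groups gives (9).

Let $u=(m-k)/m$, which we may assume is positive. Fix $\lambda>2$. Eventually $\lambda u\le1/4$. Lemma 2.1(i), with $q=\lceil2m/n\rceil\le3m/n$, gives at least $n/6$ disjoint heavy sets $J_j$, with associated vectors $v^j$ of norm one.

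Call $j$ *good* if $\|v^j_{\bar S}\|_1\le\lambda u$. This norm has mean $u$. By two applications of Markov's inequality, at least $n/12$ indices are good, except with probability at most $2/\lambda$.

Fix such a set $S$. We may assume that the rows in $\bar S$ have rank $n$, since otherwise (4) fails. Define a norm on $\mathbf R^n$ by

$$\|G\|_*=\max_{w\ne0}\frac{|G^Tw|}{\|(Aw)_{\bar S}\|_1}.$$

Condition (4) says that $\|A^Ts\|_*<1$. Let $a_i^T$ be row $i$ of $A$, and put $G_j=\sum_{i\in J_j}s_ia_i$.

For good $j$ we have $\|v^j_{J_j\cap S}\|_1\ge1/4$. Apply (9) with $\theta=4\lambda u$. With probability at least

$$\exp(-1152\lambda^2u^2m/n-3)=n^{-o(1)},$$

we have $\sum_{i\in J_j}s_iv_i^j\ge\lambda u$, and hence $\|G_j\|_*\ge1$. Given $S$, the vectors $G_j$ are independent. The number $N$ of indices with $\|G_j\|_*\ge1$ therefore tends to infinity in probability, uniformly over the sets $S$ under consideration.

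Reversing all signs in any one $J_j$ preserves both the distribution of $s$ and the norms $\|G_j\|_*$. Condition on $s$ up to such reversals on the $N$ sets just counted. By Kleitman's theorem, the conditional probability that $\|A^Ts\|_*<1$ is at most $2^{-N}\binom N{\lfloor N/2\rfloor}$, which tends to zero as $N\to\infty$. Thus $\limsup P(A,k)\le2/\lambda$, and $\lambda$ is arbitrary. □

## 3. Sufficient conditions for equally spaced trigonometric data

Consider the $n$-dimensional space of real functions in the complex span of

$$\exp\{\mathrm i\pi(n+1-2j)t/m\},\qquad j=1,\dots,n. \tag{10}$$

For odd $n$ these are the trigonometric polynomials of period $m$ and degree at most $(n-1)/2$. For even $n$ they are the analogous polynomials with half-integer frequencies. In both cases $|v(t+m)|=|v(t)|$.

Let $F=F_{m,n}$ be obtained by sampling a basis at $t=1,\dots,m$. Its minor on the rows $t_1<\dots<t_n$ is a fixed nonzero multiple of $\prod_{i<j}\sin(\pi(t_j-t_i)/m)$. Hence $F$ is a strict Chebyshev matrix.

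### 3.1. A local condition

We show that when $m/n$ is slightly larger than $r$, failure requires $r+1$ errors close together. The first tool is a counterpart on a grid of the concentration inequality of [14, 21]. We derive it from a discrete form of Bohr's inequality [3] for the integral of a function with no low frequencies.

**Lemma 3.1.** *Let $r\ge1$ and $N\ge2$ be integers, and let $T$ be a real trigonometric polynomial of period $2Nr$ and degree less than $N$. If $J$ is a set of at most $r$ residues modulo $2Nr$, then*

$$\sum_{i\in J}|T(i)|\le\frac12\sum_{i=1}^{2Nr}|T(i)|.$$

**Proof:** Let $\mathcal T$ be the space of these polynomials. Sums below are over one period.

Suppose that $y$ is a sequence of period $2Nr$, orthogonal to $\mathcal T$, with $|y_i|\le1$. Let $Y$ be the continuous periodic function with slope $y_i$ on $(i-\frac12,i+\frac12)$, normalized so that its values at the half-integers sum to zero. Summation by parts shows that these values are orthogonal to $\mathcal T$. We claim that

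$$|Y(i)|\le(r-1)/2\qquad\text{for every integer }i. \tag{11}$$

By translation and change of sign, it is enough to exclude $Y(0)>(r-1)/2$. Define $y^*$ by

$$y_0^*=y_0,\qquad y_i^*=-1\quad(0<i<r),\qquad y^*_{i+r}=-y^*_i.$$

The last relation makes $y^*$ orthogonal to $\mathcal T$. The corresponding function satisfies $Y^*(t+r)=-Y^*(t)$ and $Y^*(r)-Y^*(0)=-(r-1)$. Hence $Y^*(0)=(r-1)/2$.

Put $D=Y-Y^*$. On the half-integers in each interval $((2l-1)r,(2l+1)r)$, $D$ is first nonincreasing and then nondecreasing, so its negative values there are consecutive. If $D(0)>0$, then all its values for $l=0$ are positive, because $D$ is constant on $[-\frac12,\frac12]$.

The negative values of $D$ at the half-integers then form at most $N-1$ cyclic runs. There is a polynomial in $\mathcal T$ that is negative on these runs and positive at the other half-integers. Its inner product with $D$ is positive, which contradicts orthogonality. This proves (11).

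Now let $\beta$ be the maximum of $\sum_J|T(i)|$ on the polytope $\{T\in\mathcal T:\sum|T(i)|\le1\}$, and suppose that $\beta>1/2$. The maximum is attained at a vertex $T$. As $\dim\mathcal T=2N-1$, a vertex has at least $2N-2$ integer zeros in a period. It therefore has exactly this many real zeros, all simple. Call their set $Z$. Deleting the elements of $Z$ from $J$ does not change $\beta$, so assume that $J\cap Z=\emptyset$.

For $i\notin Z$ put $e_i=\operatorname{sign}T(i)$. Let $y_i=e_i$ for $i\notin J\cup Z$, and $y_i=(1-1/\beta)e_i$ for $i\in J$. The function $\sum|W(i)|-\beta^{-1}\sum_J|W(i)|$ on $\mathcal T$ has a minimum at $W=T$. Its directional derivatives give

$$\sum_{i\notin Z}y_iW(i)+\sum_{i\in Z}|W(i)|\ge0\qquad(W\in\mathcal T).$$

By the Hahn–Banach theorem we can choose $y_i\in[-1,1]$, $i\in Z$, so that $y$ is orthogonal to $\mathcal T$. Since $\beta>1/2$, we have $|y_i|\le1$ for all $i$, and

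$$\sum_{i\notin Z}e_iy_i=2Nr-(2N-2)-|J|/\beta>(2N-2)(r-1).$$

The left side is also the alternating sum of the increments of $Y$ between consecutive zeros of $T$, since the two half cells at each zero cancel. By (11) it is at most $(2N-2)(r-1)$, a contradiction. □

Let $\mathcal B_\tau$ be the class of entire functions of exponential type at most $\tau$ that are real and $O(t^{-2})$ on the real line. For $f\in\mathcal B_{\pi/r}$, the periodization $\sum_lf(t+2Nrl)$ is a trigonometric polynomial of degree less than $N$, by the Paley–Wiener theorem. Applying Lemma 3.1 and letting $N\to\infty$, we get

$$\sum_{i\in J}|f(i)|\le\frac12\sum_{i\in\mathbf Z}|f(i)|\qquad(f\in\mathcal B_{\pi/r},\ J\subset\mathbf Z,\ |J|\le r). \tag{12}$$

A slightly smaller type gives a margin that is uniform in $r$. We write $\operatorname{sinc}t=(\sin t)/t$.

**Lemma 3.2.** *For every $\theta\in(0,1)$ there is $\gamma<1/2$, independent of $r$, such that (12) holds with $\gamma$ in place of $1/2$ for all $f\in\mathcal B_{\theta\pi/r}$.*

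**Proof:** Put $a=(1/\theta-1)/2$ and $\tau=\theta\pi/r$.

First let $r\ge2/a$, and set $r'=r+\lfloor ar\rfloor$. Then $r'-r\ge ar/2$ and $\tau r'\le\pi(1+\theta)/2<\pi$. Let $|f|$ attain its maximum $H$ on the real line at $t_0$. The inequality $f'^2+\tau^2f^2\le\tau^2H^2$ [2, Ch. 11] gives $|f(t_0+t)|\ge H\cos\tau t$ for $|t|\le\pi/(2\tau)$.

At the $r'$ integers nearest $t_0$ we thus have $|f|\ge cH$, where $c=\cos(\pi(1+\theta)/4)>0$. Add to $J$ any $r'-r$ of these integers that are outside $J$, and apply (12) with $r'$. Since $rH\ge\sum_J|f(i)|$, this gives

$$(1+ac/2)\sum_{i\in J}|f(i)|\le\frac12\sum_{i\in\mathbf Z}|f(i)|.$$

For each of the finitely many remaining $r$, put $\delta=(1-\theta)/r^2$ and

$$g(t)=1-\prod_{j\in J}\big(1-\operatorname{sinc}^2(\delta(t-j))\big).$$

The type of $g$ is at most $2\delta r$, so $fg\in\mathcal B_{\pi/r}$. We have $g=1$ on $J$. At all other integers $0\le g\le\kappa$, where $\kappa=1-(1-\operatorname{sinc}^2\delta)^r<1$. Applying (12) to $fg$ gives the result with the constant $\kappa/(1+\kappa)$. □

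The following criterion is of the kind introduced in [7]. It uses a long window, and in return allows the largest possible number of errors in it.

**Lemma 3.3.** *For every $\epsilon>0$ there is an integer $L=L(\epsilon)$ with the following property. Let $r$ be a positive integer and let $m\ge(1+\epsilon)rn$. If every $Lr$ consecutive integers contain at most $r$ elements of $S+m\mathbf Z$, then $F_{m,n}$ corrects every error vector with support $S$.*

**Proof:** Let $\theta=(1+\epsilon/2)/(1+\epsilon)$, and take $\gamma$ from Lemma 3.2. Put

$$\delta=\frac{\pi\epsilon}{4(1+\epsilon)r},\qquad K(t)=\frac\delta\pi\operatorname{sinc}^2(\delta t).$$

Then $\int K=1$, and the integral of $K$ over $|t|<Lr/2$ is a number $\mu\ge1-4/(\pi\delta Lr)$. Since $\delta r$ depends only on $\epsilon$, we can choose $L(\epsilon)$ so that $\mu>2\gamma$.

Let $v$ be a nonzero function in the space (10). For each real $t$, the function $v(\cdot)K(\cdot-t)$ belongs to $\mathcal B_{\theta\pi/r}$. Hence

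$$\sum_{\substack{i\in S+m\mathbf Z\\|i-t|<Lr/2}}|v(i)|K(i-t)\le\gamma\sum_{i\in\mathbf Z}|v(i)|K(i-t).$$

Integrate over $0\le t\le m$ and use the periodicity of $|v|$. For the vector of $m$ samples this gives $\mu\|v_S\|_1\le\gamma\|v\|_1$. Therefore $\|v_S\|_1<\|v_{\bar S}\|_1$, which implies (4). □

### 3.2. Lower bounds on the probability of a correct solution

The next three theorems match Theorems 2.1–2.3, in the same order.

**Theorem 3.1.** *Let $\epsilon>0$ and $L=L(\epsilon)$. If $r$ is a positive integer, $n\ge L$ and $m\ge(1+\epsilon)rn$, then*

$$1-P(F,k)\le k\,(eLk/m)^r. \tag{13}$$

**Proof:** We have $m\ge Lr$. By Lemma 3.3, failure requires a cyclic window of $Lr$ rows that begins with an error and contains $r$ further errors. Any given $r+1$ rows are all erroneous with probability at most $(k/m)^{r+1}$. The probability of failure is therefore at most $m\binom{Lr}{r}(k/m)^{r+1}$, which gives (13). □

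**Theorem 3.2.** *If $m-n=2N+1\ge k$, where $N\ge128$ is an integer, then $1-P(F,k)\le4k^2/N$.*

**Proof:** We use the following result of [5, §2]. Suppose that $N\ge128$ and that finitely many points of $\mathbf R/\mathbf Z$ have mutual distances at least $2/N$. Then any values $\pm1$ at these points are taken by a trigonometric polynomial $Q$ of degree at most $N$ with $|Q|<1$ elsewhere. We may take $Q$ real.

The points $i/m$, $i\in S$, fail to be so separated with probability at most $\binom k2\,4m/(N(m-1))\le4k^2/N$. If they are separated, choose $Q(i/m)=(-1)^is_i$ on $S$, and put $y_i=(-1)^iQ(i/m)$ for $1\le i\le m$.

The frequencies of $y$ are $\pi(m+2l)/m$ with $|l|\le N$. Each differs from each frequency in (10) by $2\pi j/m$ for some $1\le j\le m-1$. Thus $F^Ty=0$. A nonzero $v\in\mathcal R(F)$ cannot vanish on the $m-k\ge n$ rows of $\bar S$, and so

$$s^Tv=-\sum_{i\in\bar S}y_iv_i<\|v_{\bar S}\|_1.\qquad\square$$

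**Theorem 3.3.** *If $m\ge7n$, then*

$$1-P(F,k)\le8n\exp\left\{-\frac{(m-k)^2}{4000\,mn}\right\}. \tag{14}$$

**Proof:** We may assume that $u=(m-k)/m>0$. Use the independent model, and let $\zeta_i=1-|s_i|-u$. Each of the sequences $(s_i)$ and $(\zeta_i)$ consists of independent variables with mean zero and modulus at most one.

Divide the rows into $n$ consecutive blocks with lengths between $m/(2n)$ and $2m/n$, and put $H=um/(31n)$. By the maximal form of Hoeffding's inequality, all initial partial sums of both sequences within every block have modulus at most $H$, except with probability at most $4n\exp\{-u^2m/(3844n)\}$. By (5), it is enough to show that these bounds imply (4).

Let $v\ne0$ belong to the space (10), and put $\tau=\pi n/m<1/2$. Bernstein's inequality in $L_1$ [19, Ch. X] gives

$$\int_0^m|v'|\le\tau\int_0^m|v|\le\tau\Big(\|v\|_1+\int_0^m|v'|\Big),$$

where $\|v\|_1$ is the norm of the vector of samples. Hence $\int_0^m|v'|\le2\tau\|v\|_1$.

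On a block $I=\{a+1,\dots,a+\ell\}$, summation by parts gives

$$\Big|\sum_{i\in I}s_iv_i\Big|\le H\Big(\frac{\|v_I\|_1}{\ell}+2\int_a^{a+\ell}|v'|\Big).$$

The same bound holds for $\sum_I\zeta_i|v_i|$. Summed over the blocks, each bound is at most $(2+4\pi)(Hn/m)\|v\|_1\le\frac{15}{31}u\|v\|_1$. Therefore

$$\|v_{\bar S}\|_1-s^Tv=u\|v\|_1+\sum_i\zeta_i|v_i|-s^Tv\ge\frac u{31}\|v\|_1>0.\qquad\square$$

## 4. The required number of measurements

We now combine the two sets of bounds.

**Theorem 4.1.** *Fix $P_0\in(0,1)$, and let $n\to\infty$ with $k=k(n)$ in one of the four ranges of Table 1. Then $M(n,k)$ satisfies the estimate given there. The same estimate holds if the minimum (3) is taken only over the matrices $F_{m,n}$. The implied constants in (a) and (d) may depend on $P_0$ and on the constant defining the range.*

**Proof:** All upper bounds below use $F$, and all lower bounds hold for every Chebyshev matrix.

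(a) Theorem 3.2, with $N=\max(128,\lceil4k^2/(1-P_0)\rceil)$, gives $M-n=O(k^2)$.

Suppose that $\nu=M-n\ll k^2$ along a subsequence. Since $\nu\ge k$, we have $k\to\infty$. Since $k^2=O(n)$, we eventually have $M\ge4\nu$. Fix $h$ with $2^{-h}<P_0$, and put $g=\lfloor k/h\rfloor$. The right side of (8) tends to $2^{-h}$, which contradicts (3).

(b) Fix $\epsilon\in(0,1)$. If $m\le(1-\epsilon)rn$, take $q=r$ in (7). Then

$$\Big(n+1-\frac mr\Big)\Big(\frac k{2m}\Big)^r\ge\epsilon n\Big(\frac k{2rn}\Big)^r\to\infty,$$

so $P(A,k)\to0$ uniformly in $m$ and $A$. If $m=\lceil(1+\epsilon)rn\rceil$, the right side of (13) is $O(k^{r+1}/n^r)$, which tends to zero.

(c) Put $R=(n\log n)/k$ and $\rho=\log n/\log R$. Both tend to infinity, and

$$\frac{k}{\rho n}=\frac{\log R}R,\qquad R^\rho=n.$$

Fix $\epsilon\in(0,1)$. If $m\le(1-\epsilon)\rho n$, take $q=\lfloor(1-\epsilon/2)\rho\rfloor$. For large $n$,

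$$n+1-\frac mq\ge\frac{\epsilon n}4,\qquad\Big(\frac k{2m}\Big)^q\ge R^{-q}\ge n^{-1+\epsilon/2}.$$

By (7), $P(A,k)\to0$ uniformly.

In the other direction, take $r=\lceil(1+\epsilon)\rho\rceil$ and $m=\lceil(1+\epsilon)rn\rceil$. The right side of (13) is at most

$$k\Big(\frac{eL\log R}{R}\Big)^r\le k\,n^{-(1+\epsilon)(1-o(1))}\to0.$$

Since $\epsilon$ is arbitrary, $M\sim\rho n$.

(d) Suppose that $M-k\ll\sqrt{kn\log n}$ along a subsequence. As $k\ge\eta n\log n$, we then have $k/M\to1$ and $(M-k)^2\ll Mn\log n$. Theorem 2.3 contradicts (3).

For the upper bound take $m=k+\lceil C\sqrt{kn\log n}\,\rceil$. Then $m\le(2+C/\sqrt\eta)k$, so that

$$\frac{(m-k)^2}{mn}\ge\frac{C^2\log n}{2+C/\sqrt\eta}.$$

Also $m\ge7n$ for large $n$. If $C$ is large enough, the right side of (14) tends to zero. □

In practice the functions $\varphi_j$ are given, and only the times and weights can be chosen. For smooth functions this costs nothing in Table 1.

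**Corollary 4.1.** *For each $n$, let $\varphi_1,\dots,\varphi_n$ be a Chebyshev system of class $C^{n-1}$ whose Wronskian is nonzero at some interior point. Then Theorem 4.1 remains true when the minimum (3) is restricted to the matrices (2) for this system, with arbitrary times and positive weights.*

**Proof:** The lower bounds are unchanged. It suffices to find, for each $m$, a matrix (2) with $P(A,k)\ge P(F,k)$.

Put $\phi_i=\pi(i-\frac12)/m$, $z_i=-\cot\phi_i$ and $\omega_i=\sin^{n-1}\phi_i$. The space (10) is translation invariant and consists of the homogeneous polynomials of degree $n-1$ in $\cos(\pi t/m)$ and $\sin(\pi t/m)$. Hence the matrix $(\omega_iz_i^{j-1})$ has the same range as $F$.

Let the Wronskian be nonzero at $t_0$. The span of the $\varphi_j$ has a basis with $\psi_j(t_0+t)=t^{j-1}+o(|t|^{n-1})$. At the times $t_i=t_0+hz_i$ we have

$$\omega_ih^{1-j}\psi_j(t_i)\to\omega_iz_i^{j-1}\qquad(h\downarrow0).$$

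For each of the finitely many sign vectors, (4) is an open condition on a matrix of full rank. So for small $h$, every pattern corrected by $F$ is corrected by this matrix. □

The times in this proof are clustered, and the corollary makes no claim about conditioning.

Two refinements of Table 1 remain open. When $k\asymp n^{1-1/r}$ with $r\ge2$, monotonicity in $k$ places $M/n$ between $r-1-o(1)$ and $r+o(1)$, but we have not determined the shape of the step. In ranges (a) and (d) we have determined the orders of $M-n$ and $M-k$, respectively, but not the constants.
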